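# The best mean surface-to-volume ratio of succinct cell orders on balanced adaptive grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel codes distribute an adaptive grid by sorting its cells along a space-filling curve and cutting the list into partitions of $V$ cells. Gadouleau and Weinzierl showed that the surface of such a partition can be proportional to its volume. We determine how much can be gained by replacing the curve with any order that has a short description. We consider balanced grids in a fixed dimension $d\ge2$, count the faces between partitions, average over the partitions, and take the worst case over grids of all depths $M$. The order may depend on the grid, and partitions need not be connected. We only require the length of the order's description to be sublinear in the size of the regular grid of depth $M$.

At one prescribed volume, the best possible ratio is $\Theta(V^{-1/(d+1)})$, compared with $V^{-1/d}$ on regular grids. If one order has to serve all volumes, no power of $V$ can be saved: the ratio $O(1/(\ln V\,\ln\ln V\,\ln\ln\ln V\cdots))$ is attainable, and the $O$ cannot be replaced by $o$. Both results follow from an integral test which decides, for every non-increasing $f=o(1/\log V)$, whether the ratio $O(f)$ is attainable. Our orders are described by $O(M^2)$ bits.

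## 1. Introduction

Space-filling curves (SFCs) reduce domain decomposition to sorting [2]. An adaptive grid arises from the unit cube by repeatedly subdividing cells into $k^d$ equal parts. The curve compares any two cells from their coordinates alone, and the sorted list is cut into *partitions*, one per compute unit. The number of cells of a partition, its *volume*, measures work. The number of faces that it shares with other partitions, its *surface*, measures communication.

On regular grids, SFC partitions of volume $V$ have the quasi-optimal surface-to-volume ratio $O(V^{-1/d})$ [8, 13]. Gadouleau and Weinzierl [7] analysed how this fails on adaptive grids of depth $M$. Their maximum ratio follows a staircase in $V$, and it stays bounded away from zero up to volumes of order $k^{M(d-1)}$. The choice of curve has little influence on it.

This leaves open whether the fault lies with curves or with sorting by a simple rule. One could shift the curve, list the grid level by level, or choose among many orders after inspecting the grid. To cover such repairs, we allow any total order of the boxes of the refinement tree. It may be selected for the grid at hand, provided that the selection is expressed in $o(k^{dM})$ bits. We call such a selection rule a *succinct scheme*. The restriction is mild, since $k^{dM}$ bits describe the grid itself.

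Our setting differs from that of [7] in three respects. We measure the mean ratio over all partitions of the grid. We ignore faces on the boundary of the domain, as they carry no communication. We also assume that grids are *balanced*, i.e. that adjacent cells differ in depth by at most one. Without balance, no order achieves a decaying ratio. With all three changes, the worst-case ratio of every SFC is still constant (Appendix A).

The main result is Theorem 6.1. A non-increasing $f$ with $f(V)=o(1/\log V)$ bounds the worst-case ratio of some succinct scheme, up to a constant factor, if and only if

$$\liminf_{V\to\infty}\ \int_0^{Vf(V)^d} f(2^\tau V)\,d\tau>0 .$$

Its quantitative form gives the two middle rows of the table below. Here $\Lambda(V)=\ln V\,\ln\ln V\cdots$ is the product of those iterated logarithms that exceed one, and the worst case is over balanced grids of all depths.

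| Orders | Best worst-case mean ratio |
|---|---|
| Space-filling curves | $\Theta(1)$ |
| Succinct, one scheme for all $V$ | $O(1/\Lambda(V))$, but not $o(1/\Lambda(V))$ |
| Succinct, $V$ prescribed | $\Theta(V^{-1/(d+1)})$ |
| Unrestricted | $O(V^{-1/d})$ |

The upper bounds in the middle rows use $O(M^2)$ bits and partitions of equal size. The lower bounds allow the cut positions to be optimised.

Apart from [7], the closest work is that of Bender, Kuszmaul, Teng and Wang [4]. They use the separators of Miller, Teng, Thurston and Vavasis [11] to order a well-shaped mesh so that it is laid out well at every block size. Such orders depend on the whole mesh and account for the last row. Our lower bounds show that no succinct scheme matches them. Zumbusch [13] obtains quasi-optimal bounds for SFCs on restricted families of adaptive grids. Cao, Gilbert and Teng [5] study how mesh grading degrades hyperplane cuts. Chan, Har-Peled and Jones [6] use small families of shifted orders for proximity problems. We know of no earlier depth-independent decaying bound for succinctly described orders, and of no earlier form of the integral test.

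Section 2 outlines the argument and Section 3 fixes terminology. Section 4 constructs the orders, and Section 5 constructs the grids that limit them. Section 6 combines the two, and Section 7 discusses the outcome.

## 2. Sketch of proof strategy

A curve suffers from two kinds of refinement. The first is refinement towards the faces of coarse boxes, which we avoid by shifting these faces. The second is deep refinement towards a point. A cut near that point runs through every level around it.

The remedy for the second is to group the levels into layers of height $H$, and to finish a block of one layer before descending into the next. Faces between layers then contribute about $1/H$ to the ratio, and cuts within a layer contribute about $(H/V)^{1/d}$. The two terms balance at $H=V^{1/(d+1)}$. To serve many volumes, we nest the layers. The construction thus has three parts:

- We choose one shift per level, good at all scales simultaneously.
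- We choose nested layers whose boundaries carry few faces.
- We list the boxes block by block.

The lower bound shows that this trade-off is forced. Of three random tiny boxes in a common ancestor, each is equally likely to lie between the other two, whatever the order. We refine towards one of them and join the other two by a path that climbs to a coarse level, moves sideways and descends. With constant probability the path passes the first box in the order. Either the sideways steps are then cut often, or the vertical ones are. Placing many independent copies of such tests in one grid defeats all orders of a succinct scheme at once.

Several tools are borrowed. Shifted subdivisions are standard [1, 6], as is cutting at a light level [10]. The shifts are selected by the rounding method of Beck and Fiala [3]. The block order is an uneven version of the van Emde Boas layout [12]. Bounding cuts by the congestion of paths is classical [9].

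## 3. Grids, orders and schemes

The integers $d,k\ge2$ are fixed. Unless stated otherwise, constants depend on $d$ and $k$ only.

### 3.1. Boxes and grids

We use the box language of [7]. A *box* of *depth* $l$ is a closed cube $\prod_{i=1}^d[x_ik^{-l},(x_i+1)k^{-l}]$ with integer *indices* $0\le x_i<k^l$. *Subdividing* it replaces it by its $k^d$ children. A *grid* is obtained from $\{[0,1]^d\}$ by finitely many subdivisions. Its members are *cells*, and its depth is the largest depth of a cell.

Two boxes *touch* if they intersect. They are *adjacent* if their intersection has dimension $d-1$. An *interface* is a pair of adjacent cells. It occupies a whole facet of its finer cell (either cell in case of a tie), so a grid $G$ has at most $2d|G|$ interfaces. A grid is *balanced* if the depths of adjacent cells differ by at most one.

Call a finite non-empty set $S$ of boxes *closed* if, for every $x\in S$, it contains all boxes of depth $\operatorname{depth}(x)-1$ that touch $x$.

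**Lemma 3.1.** *Subdividing the members of a closed set $S$ yields a balanced grid with at most $k^d|S|$ cells.*

*Proof.* The set contains all ancestors of its members. We therefore obtain a grid, whose cells are the children of members that are not members themselves. Suppose that $g,g'$ are adjacent cells with $\operatorname{depth}(g')\le\operatorname{depth}(g)-2$. The parent of $g$ touches a box $y\subseteq g'$ of depth $\operatorname{depth}(g)-2$. Then $y\in S$ and hence $g'\in S$, a contradiction. ∎

### 3.2. Orders and schemes

A *box order* $\prec$ is a total order of all boxes. Let $X$ be a finite set of boxes with disjoint interiors, and let $V\ge1$ be real. A *$V$-division* of $X$ cuts the sorted list of $X$ into partitions of at most $V$ members. An interface is *cut* if its members lie in different partitions. We write $\operatorname{cut}_\prec(X,V)$ for the least number of interfaces cut by a $V$-division.

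This number is non-increasing in $V$. A division of a set restricts to a division of each subset, so for disjoint $X_1,X_2,\ldots\subseteq X$,

$$\operatorname{cut}_\prec(X,V)\ge\sum_i\operatorname{cut}_\prec(X_i,V).\tag{3.1}$$

A *scheme* $\Phi$ assigns a box order $\Phi(G)$ to each balanced grid $G$. It *uses $b(M)$ bits* if it assigns at most $2^{b(M)}$ distinct orders to the grids of depth at most $M$. It is *succinct* if it uses $o(k^{dM})$ bits. Its *worst-case mean surface-to-volume ratio* is

$$\bar R_\Phi(V):=\sup_{G\text{ balanced}}\frac{2\operatorname{cut}_{\Phi(G)}(G,V)}{|G|}.$$

The fraction is the total surface of the partitions divided by their total volume. The function $\bar R_\Phi$ is non-increasing and at most $4d$.

**Application digression 3.2.** An SFC in the sense of [7] is a scheme that uses no bits. A general succinct scheme models a code that gathers information about the grid, broadcasts a summary, and sorts the cells by a key. The key may be any function of the summary and of the cell's position and depth.

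### 3.3. Profiles

A *profile* is a non-increasing function $f:[1,\infty)\to(0,1]$. For any positive non-increasing $f$, let

$$T_f(V):=\int_0^{Vf(V)^d}f(2^\tau V)\,d\tau .$$

Stretching the range of integration by a factor $A\ge1$ multiplies the integral by at most $A$. In particular, $T_{Af}\le A^{d+1}T_f$. Also, $T_f$ is bounded away from zero on bounded sets. Hence $\inf T_f>0$ if and only if $\liminf_{V\to\infty}T_f(V)>0$.

## 4. Layered orders

This section proves the upper bound.

**Theorem 4.1.** *Let $f$ be a profile with $T_f(V)\ge\kappa>0$ for all $V\ge1$. There is a scheme using $O(M^2)$ bits with the following property. For every balanced grid $G$ and every $V\ge1$, cutting the sorted cells at any $2|G|/V$ or fewer places cuts $O(f(V)|G|/\kappa)$ interfaces.*

This covers cutting after every $\lfloor V\rfloor$ cells. Note that $\kappa\le T_f(1)\le1$.

The proof has four steps. Throughout, $G$ is a balanced grid of depth $M\ge1$ with $N$ cells and interface set $E$. The *depth* of an interface is that of its finer cell. We may assume $V\le2N$.

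### Step 1: Shifting the levels

Choose *offsets* $\theta_1,\dots,\theta_M$ among the multiples of $k^{-M}$ in $[0,1)$. The *address* of a box of depth $l\le M$ with centre $c$ is the word of length $l$ whose $n$th letter is

$$\lfloor k^nc+(\theta_n,\dots,\theta_n)\rfloor\in\mathbb Z^d .$$

A prefix of length $n$ confines the centre to a half-open cube of side $k^{-n}$. So at most $k^{d(l-n)}$ boxes of depth $l$ share that prefix. In particular, distinct boxes have distinct addresses.

For $e\in E$, let $z(e)$ be the longest common prefix of its two addresses. The *span* of $e$ is $\operatorname{depth}(e)-|z(e)|\ge1$.

**Lemma 4.2.** *The offsets can be chosen so that, for all integers $s\ge0$, only $O(k^{-s}N)$ interfaces have span greater than $s$.*

*Proof.* Let $e$ have depth $n+s$ with $n,s\ge1$. Say that $\theta$ *separates $e$ at level $n$* if $\theta_n=\theta$ gives its cells different $n$th letters. After scaling by $k^n$, their centres differ by at most $k^{1-s}$ in each coordinate. For each coordinate, the separating offsets form a half-open arc of at most this length modulo 1. Hence at most a fraction $dk^{1-s}$ of the offsets separate $e$. Put

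$$y_s(n,\theta):=\frac{|\{e:\operatorname{depth}(e)=n+s,\ \theta\text{ separates }e\text{ at level }n\}|}{dk^{1-s}|E|}.$$

Its mean over $\theta$ is at most $\nu_{n+s}$, the fraction of interfaces of depth $n+s$. By Markov's inequality, for each $n$ at least half of the offsets satisfy $\sum_sy_s(n,\theta)\le2$. Let $p(n,\cdot)$ be the uniform distribution on these offsets. Then, for all $s\geq 1$,

$$Y_s:=\sum_{n,\theta}p(n,\theta)\,y_s(n,\theta)\le2\sum_n\nu_{n+s}\le2 .$$

We round $p$ as in [3], keeping $\sum_\theta p(n,\theta)=1$ for each $n$. Suppose that $F>0$ entries of $p$ are fractional. They involve at most $F/2$ values of $n$. Call $s$ *active* if the sum of $y_s$ over the fractional entries exceeds 4. Fewer than $F/2$ values of $s$ are active.

Preserving the sums over $\theta$ and all active $Y_s$ thus imposes fewer than $F$ linear conditions on the fractional entries. We move these entries in a direction that respects the conditions until one of them reaches 0 or 1, and repeat. Once $s$ is inactive, $Y_s$ changes by at most 4 in total. We end with one offset per level and $Y_s\le6$ for all $s$.

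An interface $e$ of span $s+1\ge2$ is separated at level $\operatorname{depth}(e)-s$. So there are at most $6dk^{1-s}|E|$ of these. Summing gives the claim for $s\ge1$, and the case $s=0$ is trivial. ∎

### Step 2: Nesting the levels

*Gap* $l$ lies between levels $l-1$ and $l$. It is an *inner gap* of any interval that contains both levels. Suppose that the gaps carry weights $\mu_l\ge0$, and write $\mu(I)$ for the weight of the inner gaps of an interval $I$. Let $K:=2d\log_2k\ge4$.

**Lemma 4.3.** *Let $\psi:[0,\lambda)\to(0,\infty)$ be non-increasing with integral $\delta$. Any interval $I$ of levels can be split into intervals $I'$ with $K(|I'|-1)<\lambda$ so that the following holds for all $\tau\in[0,\lambda)$. The inner gaps of $I$ that directly follow an interval $I'$ with $K(|I'|-1)\ge\tau$ have total weight at most $4K\psi(\tau)\mu(I)/\delta$.*

*Proof.* Let $\tau_i:=2K(2^i-1)$, and let $q$ be the largest index with $\tau_q<\lambda$. Put $\psi_i:=\psi(\tau_i)$ for $0\le i\le q$ and $\psi_{q+1}:=0$. Define budgets $b_i:=4K(\psi_i-\psi_{i+1})/\delta$. Monotonicity gives $\delta\le2K\sum_i2^i\psi_i$, and so

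$$\sum_{i=0}^q2^ib_i\ge\frac{2K}{\delta}\sum_{i=0}^q2^i\psi_i\ge1.\tag{4.1}$$

We sweep through $I$ in phases $i=0,1,\dots$. In phase $i$ we repeat the following, where $a$ is the first unassigned level.

1. If fewer than $2^{i+1}$ levels remain, they form the last interval and we stop.
2. Otherwise, let $l$ be the lightest gap in the *window* $a+2^i,\dots,a+2^{i+1}-1$.
3. If $l$ and the gaps already accepted in this phase weigh at most $b_i\mu(I)$ together, accept $l$ and form the interval $\{a,\dots,l-1\}$. If not, start phase $i+1$.

In either outcome of the last step, the next window starts at $a+2^{i+1}$ or later. All windows are therefore disjoint. If phase $i$ ends in a rejection, its windows weigh more than $2^ib_i\mu(I)$. By (4.1) this cannot happen for every $i\le q$, so the sweep stops by phase $q$.

An interval formed in phase $i$ satisfies $K(|I'|-1)\le\tau_i<\lambda$. The gaps in the statement were thus accepted in phases with $\tau_i\ge\tau$. The budgets of these phases telescope to at most $4K\psi(\tau)/\delta$. ∎

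A *layering* is a rooted tree of intervals, called *layers*. Its root is $\{0,\dots,M\}$ and its leaves are the singletons. Every other layer is the disjoint union of its children, each of at most half its size. Gap $l$ is *opened* by the smallest layer $I(l)$ that contains $l-1$ and $l$. Its *rank* $\rho(l)$ is the size of the child of $I(l)$ that contains $l-1$.

**Lemma 4.4.** *Let $W$ be the total weight of all gaps. There is a layering such that, for every $V\in[1,2N]$, all gaps outside a set of weight $O(f(V)W/\kappa)$ satisfy*

$$|I(l)|\le Vf(V)^d\qquad\text{and}\qquad|I(l)|\,k^{2d(\rho(l)-1)}\le V.\tag{4.2}$$

*Proof.* Let $\phi(t):=f(2^t)$ and $\delta:=\kappa/2$. By hypothesis, the integral of $\phi$ over $[t,t+2^t\phi(t)^d]$ is at least $2\delta$ for all $t\ge0$. So $\int_0^\infty\phi=\infty$, and there are $0=t_0<t_1<\cdots\to\infty$ with $\int_{t_j}^{t_{j+1}}\phi=\delta$. The lengths $\lambda_j:=t_{j+1}-t_j$ are non-decreasing, and

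$$\phi(t_{j+1})\le\delta/\lambda_j\le\phi(t_j).\tag{4.3}$$

For $t\in[t_j,t_{j+1})$, the integral over $[t,t_{j+2}]$ is at most $2\delta$. The hypothesis therefore gives

$$\lambda_{j+1}\le2^t\phi(t)^d .\tag{4.4}$$

In particular, $\lambda_{j+1}\le2^{t_j}$ and $\lambda_0\le1$.

Fix $j^*$ with $t_{j^*}>\log_2(2N)$. We build the layering from the root. For a layer $I$ with $|I|\ge2$, let $j=j(I)$ be the largest $j\le j^*$ with $\lambda_j\le|I|$. Split $I$ by Lemma 4.3 with $\lambda=\lambda_j$ and $\psi(\tau)=\phi(t_j+\tau)$. As $K\ge4$, a child $I'$ that is not a singleton satisfies

$$\lambda_{j(I')}\le|I'|\le2(|I'|-1)<\lambda_{j(I)}/2\le|I|/2.\tag{4.5}$$

So we obtain a layering.

Now let $V=2^t\le2N$ with $t\in[t_j,t_{j+1})$, so that $j<j^*$. Call gap $l$ *heavy* if $t_i+K(\rho(l)-1)\ge t$, where $i=j(I(l))$.

If $l$ is not heavy, then $i\le j$, and $|I(l)|<\lambda_{i+1}$ by the maximality of $i$. By (4.4), $\lambda_{i+1}\le\lambda_{j+1}\le Vf(V)^d$. Moreover $|I(l)|k^{2d(\rho(l)-1)}\le2^{t_i+K(\rho(l)-1)}<V$. This proves (4.2).

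It remains to weigh the heavy gaps. A layer with $j(I)<j$ opens none, since its children satisfy $K(|I'|-1)<\lambda_{j(I)}$. By Lemma 4.3, a layer with $j(I)\ge j$ opens heavy gaps of weight at most

$$\frac{4K}{\delta}\,\phi\big(\max\{t,t_{j(I)}\}\big)\,\mu(I).$$

We sum this over $I$ and collect the coefficient of a fixed $\mu_l$. The layers with inner gap $l$ form a chain, and their values $j(I)$ are distinct by (4.5). Let $j_1<j_2<\cdots$ be those values that exceed $j$. Then $\phi(t_{j_1})\le\phi(t)$, and (4.3) and (4.5) give

$$\phi(t_{j_{n+1}})\le\delta/\lambda_{j_n}\le2^{1-n}\delta/\lambda_{j_1}\le2^{1-n}\phi(t).$$

Including a possible layer with $j(I)=j$, the coefficient is at most $16K\phi(t)/\delta$. ∎

### Step 3: Ordering the boxes

Fix a layering and an order of the letters. In the *dictionary order* of words, a word precedes its proper extensions. The extensions of any word, including the word itself, form an interval in this order.

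For a layer $I$ and a word $v$ of length $\min I$, the *block* $(v,I)$ consists of the words that extend $v$ and whose length lies in $I$. We call $v$ its *root*. If $I$ is a singleton, the block is $\{v\}$. Otherwise it is the disjoint union of the *sub-blocks* $(v',I')$, where $I'$ is a child of $I$ and $v'$ extends $v$. We list the sub-blocks in the dictionary order of their roots, and order each of them recursively.

This orders all words of length at most $M$, and every block is an interval. The *layered order* sorts the boxes of depth at most $M$ by address. Deeper boxes follow in some fixed order.

**Lemma 4.5.** *Let $u\ne v$ be words with $|u|\le|v|=l\le|u|+1$ and longest common prefix $z$. Let $I$ be the smallest layer that contains $|z|$ and $l$. If $w$ lies weakly between $u$ and $v$, then $|w|\in I$ and one of the following holds.*

1. *The word $w$ extends $z$.*
2. *We have $I=I(l)$, and $w$ and $v$ share a prefix of length $l-\rho(l)$.*

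*Proof.* The words $u$ and $v$ lie in one block of layer $I$, and hence so does $w$. Let $u',v',w'$ be the roots of their sub-blocks. Then $w'$ lies weakly between $u'$ and $v'$ in dictionary order. So $w$ extends every common prefix of $u'$ and $v'$.

Let $I'$ be the child of $I$ that contains $|z|$. As $l\notin I'$, the root $v'$ extends $z$. If $|u|\notin I'$, then $u'$ extends $z$ too, and the first case holds. Otherwise $|u|=l-1=\max I'$, so $I=I(l)$ and $|I'|=\rho(l)$. Then $u'$ is the prefix of $z$ of length $l-\rho(l)$, and the second case holds. ∎

### Step 4: Counting cut interfaces

*Proof of Theorem 4.1.* Take the offsets from Lemma 4.2. Let $\mu_l$ be the number of interfaces $e$ with $|z(e)|<l\le\operatorname{depth}(e)$. The total weight is the sum of all spans, which is $O(N)$. Take the layering from Lemma 4.4, and assign the resulting layered order to $G$. There are $k^{M^2}$ choices of offsets and at most $2^{(M+1)^2}$ layerings, so the scheme uses $O(M^2)$ bits.

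Fix $V$, and write $\varphi:=f(V)$ and $D:=V\varphi^d$. Let $s_0\ge0$ be the least integer with $k^{-s_0}\le\varphi$. Call $e$ *ordinary* if its span is at most $s_0$ and all gaps $l$ with $|z(e)|<l\le\operatorname{depth}(e)$ satisfy (4.2). By Lemmas 4.2 and 4.4, only $O(\varphi N/\kappa)$ interfaces are not ordinary.

Consider one place at which the list is cut, and let $w$ be the address of the preceding cell. It suffices to show that $O(V\varphi)$ ordinary interfaces cross this place. Lemma 4.5 applies to each of them, with $v$ the address of the finer cell. Its layer $I$ contains $|w|$. It also opens a gap between $|z(e)|$ and $\operatorname{depth}(e)$, so $|I|\le D$.

**Case 1.** Here $z(e)$ is one of at most $D$ prefixes of $w$. Fix this prefix, of length $n$, and fix the span $s$. The finer cell has depth $n+s$, and its centre lies in a given cube of side $k^{-n}$. If $s\ge2$, the two cells differ in letter $n+1$. The centre is then within $k^{1-n-s}$ of a hyperplane on which $k^{n+1}x_i+\theta_{n+1}$ is an integer, and only $O(1)$ such hyperplanes come that close to the cube. For every $s\ge1$, this leaves $O(k^{s(d-1)})$ cells. Summing over $s\le s_0$ and over the prefixes gives $O(D\varphi^{1-d})=O(V\varphi)$ interfaces.

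**Case 2.** Fix $I$. There are fewer than $|I|$ choices of $l=\operatorname{depth}(e)$. For each, the shared prefix leaves at most $k^{d\rho(l)}$ choices of the finer cell. By (4.2), this number is at most $k^d\sqrt{V/|I|}$. So $I$ accounts for $O(\sqrt{|I|V})$ interfaces. The layers containing $|w|$ form a chain whose sizes at least halve at each step. The total is therefore $O(\sqrt{DV})=O(V\varphi^{d/2})=O(V\varphi)$. ∎

## 5. Test grids

Let $\varepsilon:=1/400$, and let $m$ be the least integer with $d\,3^dk^{-m(d-1)}\le1/16$. This section proves the lower bound.

**Theorem 5.1.** *There is a constant $c_1>0$ such that, for every succinct scheme $\Phi$, all integers $r>m$ and $J\ge1$, and all $1\le V\le\varepsilon Jk^{dr}$,*

$$(k^r+\log_2J)\,\bar R_\Phi(V)+\sum_{i=0}^{mJ}\bar R_\Phi(2^iV)\ge c_1 .$$

We fix $r$, $J$ and $V$, and put $L:=mJ+r$ and $h:=\lceil\log_2J\rceil$. Note that $V\le\varepsilon k^{d(r+h)}$.

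### Step 1: Test sets

**Rationale.** We need to compare the positions of a box and its child, although they never occur in the same grid. Subdividing every second slab of a regular region makes the box adjacent to a child of its neighbour. That child serves as an intermediary.

Given a set of boxes of equal depth, *pattern* 0 leaves it unchanged. Patterns 1 and 2 subdivide the members whose first index is odd or even, respectively.

Let $\xi$ be a box of depth $L$, and let $B_j$ be its ancestor of depth $mj$ for $0\le j\le J$. For $j<J$, the *shell* $A_j$ is the union of those boxes of depth $m(j+1)$ in $B_j$ that do not touch $B_{j+1}$. The shells are pairwise disjoint. We use two kinds of *test sets*, each with a pattern $\pi\in\{0,1,2\}$.

- For $r\le s\le r+h$, the *graded* set $X(\xi,s,\pi)$ is the union, over $j<J$, of pattern $\pi$ applied to the boxes of depth $mj+s$ in $A_j$. Its *nominal size* is $Jk^{ds}$.
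- For $r\le l\le L$, the *flat* set $U(l,\pi)$ is pattern $\pi$ applied to all boxes of depth $l$. Its nominal size is $k^{dl}$.

For $n\ge1$, the *sites* are the boxes of depth $n$ whose indices are all even. They are pairwise disjoint, and there are $Q\ge(k^n/2)^d$ of them.

**Lemma 5.2.** *Place a scaled copy of some test set in each site. There is a balanced grid of depth at most $n+L+h+1$ that contains all the copies, and whose number of cells is at most a constant times their total nominal size.*

*Proof.* Let $S$ contain all boxes of depth less than $n$ and all boxes subdivided by the patterns. For each graded copy and each $j<J$, add the boxes $x$ that touch (the copy of) $B_j$ and satisfy $0\le\operatorname{depth}(x)-\operatorname{depth}(B_j)<s$. Treat a flat copy likewise, with $j=0$ only, $s=l$, and $A_0=B_0$ the site. Geometric sums show that $|S|$ is at most a constant times the total nominal size.

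Suppose that $x$ touches a box $B$, and that $y$ touches $x$ with $\operatorname{depth}(B)\le\operatorname{depth}(y)=\operatorname{depth}(x)-1$. The $\ell^\infty$-distance from $y$ to $B$ is a multiple of the side of $y$, and it is at most the side of $x$. So $y$ touches $B$.

For $x\in S$ associated with $B_j$, apply this with $B=B_j$ if $x$ is deeper than $B_j$. If their depths agree and $j\ge1$, apply it with $B=B_{j-1}$ and use $s>m$. In the remaining cases, $y$ has depth less than $n$. Thus $S$ is closed, and Lemma 3.1 provides a balanced grid.

Every member of a copy has its parent in $S$. A member that lies in $A_j$ is too deep to have been added for $B_0,\dots,B_j$. It touches neither $B_{j+1}$ (in the graded case) nor another site. It is therefore not in $S$, and so it is a cell. ∎

### Step 2: Every order fails a test

Fix a box order and omit it from the notation. With $\xi$ uniformly random, define

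$$\gamma_s:=\sum_\pi\frac{\mathbb E\operatorname{cut}(X(\xi,s,\pi),V)}{Jk^{ds}},\qquad\beta_i:=\frac1J\sum_{l=r}^L\sum_\pi\frac{\operatorname{cut}(U(l,\pi),2^iV)}{k^{dl}}.$$

**Lemma 5.3.** *Every box order satisfies*

$$k^r\gamma_r+\sum_{s=r}^{r+h}\gamma_s+\sum_{i=0}^{mJ}\beta_i\ \ge\ c_0:=\frac1{32k^{2d}}.$$

*Proof.* Fix an optimal division for each cut that occurs in these definitions. Choose $\xi$ and $j\in\{0,\dots,J-1\}$ uniformly and independently. Then choose independent uniform boxes $y,y'\subseteq B_j$ of depth $L$. For $r\le s\le L-mj$, let $y_s$ and $y'_s$ be their ancestors of depth $mj+s$. The *sideways path* leads from $y_r$ to $y'_r$ through adjacent boxes of the same depth, correcting the indices one after another.

Given $j$ and $B_j$, the boxes $\xi,y,y'$ are independent and uniform on at least $k^{dm}$ values. So $\xi$ lies strictly between $y$ and $y'$ with probability at least $\frac13(1-3k^{-dm})\ge\frac14$.

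The sideways path is covered by at most $dk^m$ boxes of depth $m(j+1)$. The box $B_{j+1}$ touches one of them with probability at most $3^ddk^m/k^{dm}\le\frac1{16}$. Let $\mathcal A$ be the event that $\xi$ lies strictly between $y$ and $y'$ and that the sideways path lies in $A_j$. Then $\Pr(\mathcal A)\ge\frac3{16}$.

Colour each box according to whether it comes after $\xi$ in the order. In any division, at most one partition contains both colours, and we call it *mixed*. If a path in a test set has ends of different colours, it either uses a cut interface or lies in the mixed partition. On $\mathcal A$, the colour changes somewhere along

$$y=y_{L-mj},\ \dots,\ y_r,\ y'_r,\ \dots,\ y'_{L-mj}=y'.$$

We bound the probability that $\mathcal A$ occurs with a change at a given position. Given $\xi$, the box $y_s$ equals any specified box with probability at most $1/(Jk^{ds})$.

**Case 1: between $y_r$ and $y'_r$.** The sideways path lies in $X(\xi,r,0)$. The box $y_r$ belongs to the mixed partition with probability at most $V/(Jk^{dr})\le\varepsilon$. Given $\xi$, the use of a specified interface prescribes $j$ and $d-1$ of the indices of $y_r$ and $y'_r$. It thus has probability at most $1/(Jk^{r(d-1)})$. This case has probability at most

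$$\varepsilon+k^r\gamma_r.$$

**Case 2: between $y_s$ and $y_{s+1}$, with $r\le s<r+h$.** As $s>m$, the parent of $y_s$ lies in $A_j$. Let $u$ be a sibling of $y_s$ that is adjacent to it in the first coordinate direction. Move $y_{s+1}$ step by step in that direction until it first becomes a child $v$ of $u$. This is a path in $X(\xi,s+1,0)$. Moreover, $\{v,y_s\}$ is an interface of $X(\xi,s,1)$ or of $X(\xi,s,2)$.

The colour changes between $y_{s+1}$ and $v$, or between $v$ and $y_s$. So one of the following holds.

- The box $y_{s+1}$ lies in the mixed partition of the first of these three test sets, or $y_s$ lies in that of one of the other two. This has probability at most $3V/(Jk^{ds})\le3\varepsilon2^{r-s}$.
- A cut interface of one of the three sets lies inside the parent of $y_s$, which lies in $A_j$. Given $\xi$, such an interface determines $j$ and that parent. It thus contributes probability at most $k^d/(Jk^{ds})$.

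This case has probability at most

$$3\varepsilon2^{r-s}+k^{2d}(\gamma_s+\gamma_{s+1}).$$

**Case 3: between $y_s$ and $y_{s+1}$, with $s=r+h+i$ and $0\le i\le mJ$.** Put $l:=mj+s$, which is less than $L$ if this position exists. We argue as in Case 2, with the $2^iV$-divisions of $U(l+1,0)$, $U(l,1)$ and $U(l,2)$.

Given $\xi$ and $j$, the mixed partitions contribute probability at most $3\cdot2^iV/k^{ds}\le3\varepsilon2^{-i}$. The cut interfaces do not depend on $\xi$. Given $j$ alone, $y_s$ is uniform among all boxes of depth $l$, so each cut interface contributes at most $k^d/k^{dl}$. Different $j$ give different $l$. After averaging over $j$, this case has probability at most

$$3\varepsilon2^{-i}+k^{2d}\beta_i.$$

Cases 2 and 3 apply equally to $y'$. Summing over all positions gives

$$\frac3{16}\le25\varepsilon+k^r\gamma_r+4k^{2d}\sum_s\gamma_s+2k^{2d}\sum_i\beta_i .$$

Since $25\varepsilon=1/16$, the lemma follows. ∎

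### Step 3: One grid for all orders of a scheme

*Proof of Theorem 5.1.* The *type* of a test set is its kind together with $(s,\pi)$ or $(l,\pi)$. We give each type a share $\alpha$:

- $\alpha=1+\frac1{h+1}$ for graded types with $s=r$;
- $\alpha=\frac1{h+1}$ for the other graded types;
- $\alpha=\frac1J$ for flat types.

The shares sum to at most $3(m+3)$. Draw a random test set $X$ by taking $\xi$ uniformly, and by taking a type of nominal size $\nu$ with probability $\alpha/(Z\nu)$. Here $Z$ is the normalising constant. The expected nominal size is at most $3(m+3)/Z$.

For a box order, define the *score*

$$\sigma(X):=(k^r+h+1)\operatorname{cut}(X,V)+\sum_{i=0}^{mJ}\operatorname{cut}(X,2^iV).$$

The shares ensure that

$$Z\,\mathbb E\operatorname{cut}(X,V)\ge\gamma_r+\frac1{h+1}\sum_{s=r}^{r+h}\gamma_s\qquad\text{and}\qquad Z\,\mathbb E\operatorname{cut}(X,2^iV)\ge\beta_i.$$

Lemma 5.3 therefore gives $\mathbb E\,\sigma(X)\ge c_0/Z$ for every box order.

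Now fill the $Q$ sites of depth $n$ with independent random test sets. A fixed box order induces a box order within each site by rescaling. So the scores of the copies are independent, and each has mean at least $c_0/Z$. They are bounded independently of $n$ and of the order. By Hoeffding's inequality, their sum is less than $Qc_0/(2Z)$ with probability at most $e^{-\eta Q}$, where $\eta>0$ depends neither on $n$ nor on the order.

As $n\to\infty$, the scheme uses $2^{o(k^{dn})}=2^{o(Q)}$ orders on grids of depth at most $n+L+h+1$. For large $n$, with probability greater than $1/2$, the sum is thus at least $Qc_0/(2Z)$ for all of these orders. By Markov's inequality, the total nominal size is at most $6(m+3)Q/Z$ with probability at least $1/2$.

Fix an outcome with both properties, and let $G$ be its grid from Lemma 5.2. Then $|G|=O(Q/Z)$. The order $\Phi(G)$ is among those just considered, so $\sigma(G)\ge Qc_0/(2Z)$ by (3.1). We divide by $|G|$ and use $k^r+h+1\le2(k^r+\log_2J)$. ∎

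## 6. Attainable surface-to-volume ratios

**Theorem 6.1 (Integral test).** *Let $f$ be a profile.*

*(a) If $T_f(V)\ge\kappa>0$ for all $V\ge1$, then some scheme using $O(M^2)$ bits has $\bar R_\Phi=O(f/\kappa)$.*

*(b) If a succinct scheme has $\bar R_\Phi\le Af$ with $A\ge1$, then for all $V\ge1$,*

$$f(V)\log_2(2V)+T_f(V)=\Omega(A^{-d-1}).$$

*(c) Suppose that $f(V)=o(1/\log V)$. A succinct scheme with $\bar R_\Phi\le Af$ for some $A$ exists if and only if $\liminf_{V\to\infty}T_f(V)>0$. In that case $O(M^2)$ bits suffice.*

*Proof.* Part (a) follows from Theorem 4.1. Part (c) follows from (a), (b) and Section 3.3.

For (b), let $g:=Af$ and $\varphi:=g(V)$. As $T_g\le A^{d+1}T_f$, it suffices to show that $\varphi\log_2(2V)+T_g(V)=\Omega(1)$. This is clear if $k^{m+1}\varphi>c_1/2$.

Otherwise, let $r>m$ be the largest integer with $k^r\varphi\le c_1/2$, and let $J:=\lceil V/(\varepsilon k^{dr})\rceil$. The choice of $m$ gives $\varepsilon k^{dr}\ge1$, so $J\le2V$. The choice of $r$ gives $J\le1+CV\varphi^d$ for a constant $C\ge1$. Theorem 5.1 and the monotonicity of $g$ now yield

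$$\begin{aligned}
\frac{c_1}2&\le\varphi\log_2(2V)+\varphi+\int_0^{mJ}g(2^\tau V)\,d\tau\\
&\le\varphi\log_2(2V)+(m+1)\varphi+mC\,T_g(V).
\end{aligned}$$

This proves (b). ∎

We first apply the theorem to a single volume.

**Corollary 6.2.** *For each $V_0\ge1$, some scheme using $O(M^2)$ bits has $\bar R_\Phi(V_0)=O(V_0^{-1/(d+1)})$. Every succinct scheme has $\bar R_\Phi(V_0)=\Omega(V_0^{-1/(d+1)})$.*

*Proof.* Let $f$ equal 1 on $[1,V_0)$ and $\varphi\in(0,1]$ on $[V_0,\infty)$.

For the upper bound, take $\varphi=V_0^{-1/(d+1)}$. If $V\le V_0/2$, the range $0\le\tau<1$ contributes 1 to $T_f(V)$. If $V_0/2<V<V_0$, then $T_f(V)\ge V\varphi\ge1/2$. If $V\ge V_0$, then $T_f(V)=V\varphi^{d+1}\ge1$. So (a) applies with $\kappa=1/2$.

For the lower bound, take any $\varphi\in(0,1]$ with $\varphi\ge\bar R_\Phi(V_0)/(4d)$. Then $\bar R_\Phi\le4df$, and (b) gives $\varphi\log_2(2V_0)+V_0\varphi^{d+1}=\Omega(1)$. Hence $\varphi=\Omega(V_0^{-1/(d+1)})$. ∎

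Next, define $\Lambda(V):=1$ for $1\le V\le e$, and $\Lambda(V):=\ln V\cdot\Lambda(\ln V)$ for $V>e$. This function is continuous and non-decreasing. By induction, $\Lambda(V)\le(\ln V)^2\le V$ for $V\ge e$.

**Corollary 6.3.** *Some scheme using $O(M^2)$ bits has $\bar R_\Phi(V)=O(1/\Lambda(V))$ for all $V\ge1$. There is a constant $c>0$ such that every succinct scheme satisfies*

$$\limsup_{V\to\infty}\ \Lambda(V)\,\bar R_\Phi(V)\ge c .$$

*Proof.* For all $V\ge1$,

$$\int_V^{e^V}\frac{dx}{x\Lambda(x)}=1.\tag{6.1}$$

Indeed, this holds at $V=1$, and the derivative vanishes because $\Lambda(e^V)=V\Lambda(V)$. Also, for any profile $f$, substitution gives

$$T_f(V)\ln2=\int_V^{V2^{D}}f(x)\,\frac{dx}x,\qquad D=Vf(V)^d .$$

Let $f=1/\Lambda$. For large $V$ we have $V2^D\ge e^{\sqrt V}$. By (6.1),

$$T_f(V)\ln2\ge1-\int_{\sqrt V}^V\frac{dx}{x\Lambda(x)}\ge1-\frac1{\Lambda(\ln\sqrt V)}\longrightarrow1 .$$

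So (a) applies.

Conversely, let $\Phi$ be succinct. Then $f:=\bar R_\Phi/(4d)$ is a profile, as it is positive by Corollary 6.2. Suppose that $f(V)\le a/\Lambda(V)$ for all large $V$. Then $f(V)\log_2(2V)\to0$. For large $V$ we have $V2^D\le V2^V\le e^V$, so $T_f(V)\le a/\ln2$ by (6.1). Part (b) forces $a=\Omega(1)$. ∎

For example, the ratio $O(1/(\ln V\ln\ln V))$ is attainable by a succinct scheme, while $O(1/(\ln V(\ln\ln V)^{1.01}))$ is not.

**Application digression 6.4.** A code may cut one order twice, into partitions of volume $V_2$ for nodes and of volume $V_1\le V_2$ for cores. Apply (b) to $f=\bar R_\Phi/(4d)$ at $V_1$, and split the integral where $2^\tau V_1=V_2$. For every succinct scheme, this gives

$$\bar R_\Phi(V_1)\log_2(2V_2)+V_1\bar R_\Phi(V_1)^d\,\bar R_\Phi(V_2)=\Omega(1).$$

A scheme that attains the bound of Corollary 6.2 at a large $V_2$ therefore has ratio $\Omega(1/\log V_2)$ at $V_1=V_2^{1/(d+2)}$. Two volumes can thus already conflict.

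## 7. Conclusion, discussion and outlook

On balanced grids, the constant ratio found in [7] can be removed in the mean by an order with a short description. The quasi-optimal ratio of regular grids cannot be restored in this way. At a prescribed volume, the best exponent is that of a regular grid with one more dimension. Over all volumes at once, the gain is only slightly more than a logarithm. Neither answer changes as the description grows from $O(M^2)$ bits to $o(k^{dM})$ bits.

These are worst-case statements over all depths. The test sets behind Corollary 6.2 have depth of order $V^{1/(d+1)}$, and the resulting grids have very many partitions. Shallow grids may admit better bounds. Our upper bounds control the total surface, not the worst single partition. We have also not analysed the cost of computing the offsets and the layering in parallel.

Two questions remain open. The first is the exact criterion for profiles that are not $o(1/\log V)$, where parts (a) and (b) of Theorem 6.1 differ by the term $f(V)\log_2(2V)$. The second is how much of the gain survives if consecutive cells must be adjacent, as they are along the curves of [7].

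## Appendix A. The role of the hypotheses

**Curves do not benefit from balance or averaging.** Suppose that the cells inside each box of depth one are consecutive, as they are for every SFC of [7]. The boxes of depth less than $M$ that meet the hyperplane $x_1=1/k$ form a closed set. The resulting balanced grid has $O(k^{M(d-1)})$ cells, and $k^{M(d-1)}$ of its interfaces lie in the hyperplane. Fewer than $k^d$ partitions contain cells from two boxes of depth one. So any $V$-division cuts all but $O(V)$ of these interfaces. Letting $M\to\infty$ gives $\bar R_\Phi(V)=\Omega(1)$ for every $V$.

**Balance cannot be dropped.** Subdivide the unit cube, and then only those boxes of depth less than $M$ in $[0,1/k]^d$ that meet the same hyperplane. One cell of depth one now has $\Omega(|G|)$ neighbours. At most $V$ of them share its partition, whatever the order.

**Succinctness cannot be relaxed to $O(k^{dM})$ bits.** A grid is determined by its subdivided boxes, so every scheme uses at most $k^{dM}$ bits.

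Take $n$ balls with disjoint interiors, and join two of them if each meets the other after enlargement by a fixed factor. By [11], this overlap graph has a set of $O(n^{1-1/d})$ vertices whose removal leaves two mutually non-adjacent parts, each with at most $\frac{d+1}{d+2}n$ vertices. The adjacency graph of any $n$ cells of a balanced grid is a bounded-degree subgraph of such a graph, formed from their inscribed balls. These cells can therefore be split into two parts, each smaller by a constant factor, with $O(n^{1-1/d})$ interfaces between them.

Order the cells by splitting recursively, as in the decomposition trees of [4]. The maximal parts with at most $V$ cells form a $V$-division. Each split of $n>V$ cells costs $O(n^{-1/d})$ per cell, and these costs form a geometric series. This scheme has $\bar R_\Phi(V)=O(V^{-1/d})$ for all $V$.
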